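\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{condU}{\it Condition U}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\Ecal}{\mathscr{E}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ftrue}{{f^\star}}
\newcommand{\rp}{r_n^{\mathrm{pred}}}
\newcommand{\re}{r_n^{\mathrm{est}}}
\newcommand{\rmk}{r_n^{\mathrm{Markov}}}

\begin{document}

\title{Predictive densities and posterior distributions without mixing: a dichotomy for convex models}
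\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For dependent data, Bayesian predictive densities converge under a local condition on the prior, with no mixing assumption. We determine the convex models for which the same holds for the posterior distribution, and show that no other convex model can be estimated at all. If the model is totally bounded at each state, uniformly in the state, and obeys a uniform martingale law of large numbers, then every thick prior has a convergent posterior, whatever the dependence. Otherwise no estimator is uniformly consistent, even at the states already visited, and even for stationary, uniformly ergodic Markov chains whose remaining dynamics are known. We also give rates. For finite response spaces, adding a single hypothesis to any model makes estimation as hard as prediction, up to universal constants. For monotone binary regression on $G\geq n$ points, the minimax risk without mixing is of order $\min\{1,(n^{-1}\log G)^{2/3}\}$, against $n^{-2/3}$ for independent data.
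\end{abstract}

\section{Introduction}
\label{S:intro}

With independent observations, posterior convergence rates are governed by the prior mass near the truth and by the entropy of the model in the mean Hellinger distance \citep{ggv2000,gv2007}. The same entropy drives the minimax theory of \citet{lecam1973} and \citet{birge1983}. With dependent observations, the general theorems ask for more, typically mixing, a minorization condition, or entropy in a stronger metric. It is known that these assumptions can be removed or weakened in particular models \citep{sart2014,simchowitz2018,ziemann2022}, and one would like to know how far this goes.

\citet{mh2012} pointed out that predictive densities need none of them. By their Proposition~5, prior mass alone makes the predictive transition densities of a Markov chain converge, on average over the states that the chain visits. For the posterior they impose entropy in the maximum of the Hellinger distances over all states. They close by reporting that a martingale approach to the posterior was held up by the need for a \emph{uniform} martingale law of large numbers. There are reasons to suspect that these are artifacts of the proofs. A sequential experiment has the same likelihood as the fixed-design experiment with the same covariates. The loss involves only states that have been seen. And an estimator, unlike a predictor, may use the whole sample. So one might expect that whatever can be estimated under every fixed design can also be estimated under dependence.

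We show that this is false, and that the uniform martingale law is exactly what is required. Our main result, Theorem~\ref{thm:main}, concerns an arbitrary convex model of conditional densities. It says that uniformly consistent estimation, uniformly consistent prediction, and convergence of the posterior for all thick priors are equivalent to each other. They are also equivalent to the uniform martingale law together with a compactness condition, which is automatic for finite response spaces. When they fail, some member of the model is statistically indistinguishable from a mixture of members that are far from it at \emph{every} visited state, and this happens within stationary, uniformly ergodic Markov chains. Monotone binary regression, or equivalently the current status model, is on the negative side.

The mechanism is easy to describe in this example. Suppose the success probability jumps from $1/4$ to $3/4$ at a uniformly distributed point of $[0,1]$, and each covariate is placed at the current posterior median of that point. Every predictive probability is then $1/2$, so the data have exactly the law they would have if the success probability were constantly $1/2$. We show that every convex model that is compact in the above sense, but violates the uniform martingale law, contains an approximate copy of this experiment.

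Section~\ref{S:prelim} sets up the problem. Sections~\ref{S:predictive} and~\ref{S:posterior} give upper bounds for predictive densities and for the posterior, and Section~\ref{S:main} proves the dichotomy. Minimax rates are obtained in Section~\ref{S:rates}. Section~\ref{S:nonconvex} examines the role of the hypotheses, and Section~\ref{S:discuss} lists what remains open.

\section{Models for dependent data}
\label{S:prelim}

\subsection{Notation and definitions}

Let $\YY$ be a Polish space with a $\sigma$-finite measure $\mu$, and let $\XX$ be a set. A \emph{kernel} $f$ assigns a $\mu$-density $f_x$ to each $x\in\XX$. We write $f_x(A)=\int_A f_x\,d\mu$. A \emph{model} is a non-empty set $\FF$ of kernels. It is \emph{convex} if it contains $tf+(1-t)f'$ for all $f,f'\in\FF$ and all constants $t\in[0,1]$. Put $H(p,q)^2=\int(p^{1/2}-q^{1/2})^2\,d\mu$ and $\TV(p,q)=\frac12\int|p-q|\,d\mu$, and let $K$ be the Kullback--Leibler divergence. Recall that $H^2/2\leq\TV\leq H$ and $H^2\leq K$.

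A \emph{design} consists of a random seed $U$ and measurable rules $X_i=\chi_i(U,Y_{1:i-1})$. It is \emph{deterministic} if there is no seed. Under $\prob_f$, the response $Y_i$ has density $f_{X_i}$ given $U$ and $Y_{1:i-1}$. We write $\prob_f^n$ for the law of $(U,Y_{1:n})$, and $\prob_\Pi^n=\int\prob_f^n\,\Pi(df)$ for a mixture. To avoid measurability conditions on $\XX$, each design is taken to have countable range. Apart from this, the dependence of the covariates on the past is unrestricted.

An \emph{estimator} $g$ is a list of densities $g_1,\ldots,g_n$ computed from $(X_{1:n},Y_{1:n})$, jointly measurable in the responses and the argument. It is a \emph{predictor} if $g_i$ uses only $X_{1:i}$ and $Y_{1:i-1}$. A kernel $f$ is identified with the predictor $(f_{X_i})$. The loss is the mean squared Hellinger distance at the visited covariates,
\[
H_n(g,g')^2=\frac1n\sum_{i=1}^n H(g_i,g_i')^2 .
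\]
Define $\rp(\FF)=\inf_g\sup\E_f\{H_n(g,f)^2\}$, where the infimum is over predictors and the supremum is over designs and $f\in\FF$. Define $\re(\FF)$ in the same way, with the infimum over all estimators.

Our main lower bounds hold in a much more favorable setting.

\begin{defn}
A \emph{Markov experiment} consists of a standard Borel space $\WW$, a measurable map $\chi:\WW\to\XX$ with finite range, and a Markov kernel $T$ from $\WW\times\YY$ to $\WW$. Given the past, $Y_i$ has density $f_{X_i}$ with $X_i=\chi(W_i)$, and then $W_{i+1}\sim T(\cdot\mid W_i,Y_i)$. For each $f\in\FF$, the chain is required to be uniformly ergodic and is started from its stationary law.
\end{defn}

Let $\rmk(\FF)$ be the supremum, over Markov experiments, of the minimax risk among estimators that know $\chi$ and $T$ and observe $(W_{1:n},Y_{1:n})$. For each fixed $f$, a Markov experiment is a design. Therefore
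\begin{equation}
\label{eq:order}
\rmk(\FF)\leq\re(\FF)\leq\rp(\FF).
\end{equation}
Since $T$ does not involve $f$, the Hellinger distance between two transition laws of the chain $(Y_{i-1},W_i)$ at its current state is $H(f_{X_i},f'_{X_i})$. So our loss is the Hellinger version of that in Proposition~5 of \citet{mh2012}.

\subsection{Prior support conditions}

A prior $\Pi$ is a probability measure on $\FF$ for which $(f,y)\mapsto f_x(y)$ is measurable for each $x$. The posterior is $\Pi_n(df)\propto\prod_{i\leq n}f_{X_i}(Y_i)\,\Pi(df)$. For a given design and a true kernel $\ftrue$, let $K_n(\ftrue,f)=n^{-1}\sum_{i\leq n}\E_\ftrue K(f^\star_{X_i},f_{X_i})$.

\begin{defn}
The prior is \emph{$\delta$-thick} at $\ftrue$ if $\Pi\{f:K_n(\ftrue,f)\leq\delta^2\}\geq e^{-n\delta^2}$.
\end{defn}

Restricting the prior to this set and using the convexity of $K$, as in \citet{barron1987}, gives
\begin{equation}
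\label{eq:barron}
K(\prob_\ftrue^n,\prob_\Pi^n)\leq 2n\delta^2 .
\end{equation}
The left side is the cumulative Kullback--Leibler risk of the Bayesian predictive densities. They therefore converge under thickness alone, in any model.

\subsection{Trees and uniform martingale laws}

The following is a metric form of the dimensions of \citet{littlestone1988} and \citet{rst2015}.

\begin{defn}
A \emph{$\gamma$-tree} of depth $d\geq0$ is a complete binary tree with a covariate at each internal node and a member of $\FF$ at each of its $2^d$ leaves, such that $H(f_x,f'_x)\geq\gamma$ whenever the paths to the leaves $f$ and $f'$ part at a node labelled $x$. Let $D(\gamma)$ be the supremum of the depths of $\gamma$-trees.
\end{defn}

Let $N(\gamma)$ be the supremum, over $x$, of the sizes of subsets of $\{f_x:f\in\FF\}$ whose points are at Hellinger distance at least $\gamma$ from each other. Trees with the same label at all internal nodes show that $N(\gamma)<2^{D(\gamma)+1}$ when $D(\gamma)$ is finite.

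\begin{condU}
The model has the following two properties.
\begin{itemize}
\item[(a)] $N(\gamma)<\infty$ for every $\gamma>0$.
\item[(b)] As $n\to\infty$,
\[
\sup\,\E\,\sup_{f\in\FF}\Bigl|\frac1n\sum_{i=1}^n\xi_i\,f_{X_i}(A_i)\Bigr|\to0 .
\]
The outer supremum is over all martingale differences $|\xi_i|\leq1$ and all predictable, countably valued sequences of covariates $X_i$ and Borel sets $A_i\subseteq\YY$.
\end{itemize}
\end{condU}

Part (a) always holds when $\YY$ is finite. Part (b) is the uniform martingale law of large numbers.

\section{Convergence rates for predictive densities}
\label{S:predictive}

Convexity is not needed in this section or the next. A finite set $\Ecal$ of predictors is an \emph{$\eps$-cover} if, for every $f\in\FF$ and every data sequence of length $n$, some $e\in\Ecal$ has $H_n(e,f)\leq\eps$. The choice of $e$ may depend on the sequence. An $\eps$-net in the max-Hellinger distance is one example. Another comes from the construction of \citet{bps2009} and \citet{rst2015}.

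\begin{lem}
\label{lem:cover}
If $D(\gamma)<\infty$, there is a $4\gamma$-cover with at most $\{nN(\gamma)+1\}^{D(\gamma)}$ members, each of which uses only the covariates.
\end{lem}

\begin{proof}
For each $x$, fix and enumerate a maximal $\gamma$-separated subset $C_x$ of $\{f_x:f\in\FF\}$. The rank of a non-empty $V\subseteq\FF$ is the largest depth of a $\gamma$-tree with leaves in $V$. For $a\in C_x$, let $V(x,a)=\{f\in V:H(f_x,a)<\gamma\}$, and call $a$ \emph{full} if $V(x,a)$ is non-empty and has the same rank as $V$. Two full points are within $3\gamma$ of each other, since otherwise their trees could be joined at $x$ to give a deeper one. Let $a(V,x)$ be a full point if there is one, and any point of $C_x$ if not.

To each list of at most $D(\gamma)$ pairs $(i,j)$, with distinct times $i\leq n$ and with $j\leq N(\gamma)$, attach a predictor. It starts with $V=\FF$. At an unlisted time $i$ it predicts $a(V,X_i)$. At a listed time it predicts the $j$th point $a$ of $C_{X_i}$ and replaces $V$ by $V(X_i,a)$. Where these instructions are undefined, it predicts a fixed density.

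Given $f$ and $X_{1:n}$, build a list in time order. Whenever $H(f_{X_i},a(V,X_i))>4\gamma$, list $i$ together with a point $a\in C_{X_i}$ at distance less than $\gamma$ from $f_{X_i}$. This $a$ is more than $3\gamma$ from $a(V,X_i)$, so it is not full. Thus the rank of $V$ drops, while $f$ remains in $V$. The list therefore has at most $D(\gamma)$ entries, and its predictor is within $4\gamma$ of $f_{X_i}$ at every time.
\end{proof}

The next inequality is in the spirit of the robust tests of \citet{birge1983} and \citet{sart2014}. For predictors $g$ and $e$, put
\[
Z_e=\prod_{i=1}^n\frac{2g_i(Y_i)}{g_i(Y_i)+e_i(Y_i)},
\]
where a factor $0/0$ is read as $1$.

\begin{lem}
\label{lem:basic}
For every kernel $f$ and every design,
\[
\E_f\bigl[Z_e\exp\{nH_n(g,f)^2/8-6nH_n(e,f)^2\}\bigr]\leq1 .
\]
\end{lem}

\begin{proof}
First let $g,e,p$ be single densities. Put $S=(g-e)/(g+e)$, with $S=0$ where $g+e=0$, and $\Delta=\int(g+e)S^2\,d\mu$. Then $\Delta\geq H(g,e)^2$, and $\int eS\,d\mu=-\Delta/2$ because $\int(g+e)S\,d\mu=0$. Write $p-e=(p^{1/2}-e^{1/2})^2+2e^{1/2}(p^{1/2}-e^{1/2})$. Since $|S|\leq1$, the Cauchy--Schwarz inequality gives
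\[
\int pS\,d\mu\leq-\Delta/2+H(e,p)^2+2H(e,p)\Delta^{1/2}\leq-\Delta/4+5H(e,p)^2 .
\]
Also $H(g,e)^2\geq H(g,p)^2/2-H(e,p)^2$. Hence
\[
\int p(1+S)\,d\mu\leq\exp\{-H(g,p)^2/8+6H(e,p)^2\}.
\]
The densities $g_i$, $e_i$ and $f_{X_i}$ are determined before $Y_i$ is drawn, so we may apply this conditionally for $i=n,n-1,\ldots,1$.
\end{proof}

Given a finite set $\Ecal$ of predictors, start from the uniform prior $w_0$ on $\Ecal$ and move halfway toward the Bayes update at each step:
\begin{equation}
\label{eq:recursion}
g_i=\sum_{e\in\Ecal}w_{i-1}(e)\,e_i,\qquad
w_i(e)=w_{i-1}(e)\Bigl\{\frac12+\frac{e_i(Y_i)}{2g_i(Y_i)}\Bigr\}.
\end{equation}
The weights are left unchanged if $g_i(Y_i)=0$. This is the recursion of \citet{newton2002} with a constant step; see also \citet{orseau2017}.

\begin{prop}
\label{prop:pred}
For every kernel $f$ and every design, the predictor \eqref{eq:recursion} satisfies
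\[
\E_f\{H_n(g,f)^2\}\leq48\,\E_f\Bigl\{\min_{e\in\Ecal}H_n(e,f)^2\Bigr\}+\frac{16\log|\Ecal|}{n}.
\]
Consequently, $\rp(\FF)\leq768\gamma^2+16n^{-1}D(\gamma)\log\{nN(\gamma)+1\}$ for all $\gamma>0$.
\end{prop}

\begin{proof}
The weights are positive and sum to one, so $Z_e=w_0(e)/w_n(e)\geq1/|\Ecal|$. Summing Lemma~\ref{lem:basic} over $e$ gives
\[
\E_f\exp\Bigl\{nH_n(g,f)^2/8-6n\min_eH_n(e,f)^2\Bigr\}\leq|\Ecal|^2 .
\]
Jensen's inequality yields the first claim, and Lemma~\ref{lem:cover} the second.
\end{proof}

\section{Convergence rates for the posterior}
\label{S:posterior}

The same inequality turns the predictive bound \eqref{eq:barron} into a bound for the ordinary posterior.

\begin{thm}
\label{thm:post}
Let $\Ecal$ be an $\eps$-cover of $\FF$. For any design, and any prior that is $\delta$-thick at $\ftrue$,
\[
\E_\ftrue\int H_n(\ftrue,f)^2\,\Pi_n(df)\leq16\delta^2+48\eps^2+\frac{16\log|\Ecal|}{n}.
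\]
\end{thm}

\begin{proof}
Take $g=\ftrue$ in Lemma~\ref{lem:basic} and let $Z=\min_eZ_e$. Fix $f\in\FF$. On every sample path some $e$ has $H_n(e,f)\leq\eps$, so summing the lemma over $e$ gives
\[
\E_f\bigl[Z\exp\{nH_n(\ftrue,f)^2/8\}\bigr]\leq|\Ecal|e^{6n\eps^2}.
\]
Integrate over $\Pi$. By Bayes' formula and Jensen's inequality, the statistic
\[
\Phi=\log Z+\frac n8\int H_n(\ftrue,f)^2\,\Pi_n(df)
\]
satisfies $\int e^\Phi\,d\prob_\Pi^n\leq|\Ecal|e^{6n\eps^2}$. The variational inequality for $K$ and \eqref{eq:barron} now give
\[
\E_\ftrue\Phi\leq K(\prob_\ftrue^n,\prob_\Pi^n)+\log\int e^\Phi\,d\prob_\Pi^n\leq2n\delta^2+\log|\Ecal|+6n\eps^2 .
\]
Under $\prob_\ftrue$, each factor of $1/Z_e$ has conditional mean at most one. Hence $\E_\ftrue\log(1/Z)\leq\log\sum_e\E_\ftrue(1/Z_e)\leq\log|\Ecal|$. Add the last two bounds and multiply by $8/n$.
\end{proof}

In particular, if the prior is $\eps_n$-thick and there is an $\eps_n$-cover with $\log|\Ecal|\lesssim n\eps_n^2$, then the posterior converges at rate $\eps_n$. No mixing, stationarity, or second moment of the log-likelihood ratio is used.

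\section{A dichotomy for convex models}
\label{S:main}

\subsection{Review of existing results, and the main theorem}

For classes of real functions, \citet{rst2015} proved that the uniform martingale law is equivalent to finiteness of a tree dimension. Such dimensions govern online prediction \citep{littlestone1988,rs2014} and adversarial sampling \citep{alon2021}. The lower bounds for prediction rely on the predictor having to commit itself before it sees the response, and so say nothing about estimation. Indeed, monotone functions cannot be predicted along arbitrary covariate sequences \citep{kkm2016}, although they can be estimated along every fixed one. \citet{foster2024} study how to convert in-sample estimators into online ones.

On the estimation side, the closest result we know is that of \citet{lattimore2023}, who showed that sequentially chosen covariates carry an unavoidable price in continuous-time linear and kernel regression. See \citet{lin2023} for single coordinates of a linear model, and \citet{hjw2021} for the cost of slow mixing in predicting a finite Markov chain. A recent preprint \citep{twohist} considers recovering the sampling probabilities of an adaptive system from its log, and uses mixtures of adaptive laws that look exchangeable. Its target is the sampling mechanism, whereas ours is a fixed kernel. None of these works characterizes the models that can be estimated.

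\begin{thm}
\label{thm:main}
For a convex model $\FF$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $D(\gamma)<\infty$ for every $\gamma>0$.
\item[\rm(ii)] Condition~U holds.
\item[\rm(iii)] $\rp(\FF)\to0$.
\item[\rm(iv)] For every sequence $\delta_n\to0$, we have $\E_\ftrue\int H_n(\ftrue,f)^2\,\Pi_n(df)\to0$, uniformly over designs, over $\ftrue\in\FF$, and over priors that are $\delta_n$-thick at $\ftrue$.
\item[\rm(v)] $\rmk(\FF)\to0$.
\end{itemize}
If they fail, then $\inf_n\rmk(\FF)>0$, and {\rm(iv)} fails even for priors that give the true kernel probability $1/2$.
\end{thm}

By \eqref{eq:order}, one can add $\re(\FF)\to0$ to the list. For binary responses, the equivalence of (i)--(iii) is close to the results just cited. The main new assertions are that (iv) and (v) imply them.

Two examples locate the boundary. The model of non-decreasing success probabilities on $[0,1]$ has $D(1)=\infty$, by bisection, although its mean-Hellinger entropy is $O(1/\eps)$ on every set of covariates. The model $f_x(1)=1/2+\langle\theta,x\rangle/4$, with $\theta$ and $x$ in the unit ball of $\ell^2$, satisfies Condition~U, because a sum of $n$ martingale differences in that ball has expected norm at most $n^{1/2}$. Yet its max-Hellinger entropy is infinite. So mean-Hellinger entropy is not sufficient, and max-Hellinger entropy is not necessary.

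There is also a consequence for regression. Let $\Theta$ be a convex class of functions from $\XX$ to $[0,1]$, and suppose only that $Y_i\in[0,1]$ has conditional mean $\theta(X_i)$. If some estimator has uniformly vanishing in-sample squared error, then the theorem, applied to Bernoulli responses, gives the uniform martingale law for $\Theta$. The least squares inequality $\sum_i(\hat\theta-\theta)(X_i)^2\leq2\sum_i\{Y_i-\theta(X_i)\}(\hat\theta-\theta)(X_i)$ then shows that least squares has this property too. In this sense, least squares is consistent without mixing whenever anything is.

\subsection{Preliminary results}

Mixtures that imitate the truth are a familiar source of posterior inconsistency \citep{bsw1999}. We will find one inside every convex model that violates (i).

\begin{defn}
For $c>0$, the model is \emph{$c$-deceptive} if, for all $m\geq1$ and $\eta>0$, there are a deterministic design with finite range, a kernel $f^0\in\FF$, and a finitely supported prior $\nu$ on $\FF$ such that
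\[
\TV(\prob_{f^0}^m,\prob_\nu^m)\leq\eta\quad\text{and}\quad H(f^0_x,f_x)\geq c
\]
for all $x$ in the range of the design and all $f$ in the support of $\nu$.
\end{defn}

Kernels $f^1,\ldots,f^L$ and covariates $x_1,\ldots,x_{L-1}$ form a \emph{$\delta$-ladder} if
\[
H(f^l_{x_j},f^1_{x_j})\leq\delta\quad(l\leq j),\qquad H(f^l_{x_j},f^L_{x_j})\leq\delta\quad(l>j).
\]
The passage from trees to ladders is an idea of Shelah \citep[see][]{hodges1997}, used in learning theory by \citet{almm2019} and \citet{jkt2020}. We need a version in which $\delta$ is arbitrarily small while the gap stays fixed.

\begin{lem}
\label{lem:ladder}
Suppose U(a) holds and $D(\gamma)=\infty$. For all $L\geq2$ and $0<\delta\leq\gamma/4$, the model contains a $\delta$-ladder of length $L$ with $H(f^1_{x_j},f^L_{x_j})\geq\gamma/4$ for all $j$.
\end{lem}

\begin{proof}
We begin with a coloring fact. Color either the leaves or the internal nodes of a $\gamma$-tree of depth $a+b$ red and blue. Then its nodes and leaves contain a $\gamma$-tree of depth $a$ whose colored elements are red, or one of depth $b$ whose colored elements are blue. This is clear if $a=0$ or $b=0$. Otherwise, when nodes are colored, assume by symmetry that the root is red. Apply induction to both branches with the pair $(a-1,b)$. Either one branch gives a blue tree of depth $b$, or both give red trees of depth $a-1$, which we join at the root. It follows that with $N$ colors, a tree of depth $Nd$ contains a monochromatic tree of depth $d$.

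Let $N=N(\delta/2)$. For each $x$, partition $\FF$ into at most $N$ numbered cells, within each of which the densities $f_x$ are at most $\delta$ apart. Start with a deep $\gamma$-tree $\mathcal T_0$, and construct $\mathcal T_j$ from $\mathcal T_{j-1}$ as follows.

Pick a leaf $f^j$ of $\mathcal T_{j-1}$. Color each internal node $x$ by the number of the cell containing $f^j$ at $x$. Pass to a monochromatic tree, and call its color $\alpha_j$ and its root $x_j$. By the triangle inequality, one of its two branches has all its leaves at distance at least $\gamma/2$ from $f^j$ at $x_j$. Color the leaves of that branch by their cells at $x_j$, and let $\mathcal T_j$ be a monochromatic tree within it.

A step reduces depth $N(Nd+1)$ to depth $d$, so we can make $NL$ steps if $\mathcal T_0$ is deep enough. At $x_j$, each $f^l$ with $l\leq j$ lies in cell $\alpha_l$. All $f^l$ with $l>j$ lie in a single cell and are at distance at least $\gamma/2$ from $f^j$. Keep $L$ indices with the same value of $\alpha_l$ and renumber them. They form a $\delta$-ladder with gap at least $\gamma/2-\delta$.
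\end{proof}

The design in the next lemma is the feedback code of \citet{horstein1963}. That such codes make the channel outputs independent is a basic feature of posterior matching \citep{sf2011}.

\begin{lem}
\label{lem:matching}
Let $\nu$ be uniform on a $\delta$-ladder of length $L\geq6\cdot3^m$, and let $f^0=(f^1+f^L)/2$. There is a deterministic design with range in $\{x_1,\ldots,x_{L-1}\}$ such that
\[
\TV(\prob_{f^0}^m,\prob_\nu^m)\leq m(\delta+3^m/L).
\]
\end{lem}

\begin{proof}
Write $a_j=f^1_{x_j}$ and $b_j=f^L_{x_j}$. Define ideal kernels by $\tilde f^l_{x_j}=a_j$ for $l\leq j$ and $\tilde f^l_{x_j}=b_j$ for $l>j$. Let $\pi_i$ be the posterior of $l$ after $i$ observations, computed from the ideal kernels and the uniform prior. It is left unchanged when the observed response has predictive density zero. Take $X_{i+1}=x_j$, where $j$ is the first index for which $w=\pi_i\{1,\ldots,j\}$ is closest to $1/2$. Then
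\begin{equation}
\label{eq:median}
|w-1/2|\leq\max_l\pi_i(l).
\end{equation}
The ideal predictive density of $Y_{i+1}$ is $wa_j+(1-w)b_j$. So the update multiplies each atom by at most $1/\min(w,1-w)$, which is at most $3$ while all atoms are at most $1/6$. By induction, $\max_l\pi_i(l)\leq3^i/L$ for $i\leq m$.

Each ideal predictive density is therefore within $3^m/L$ of $f^0_{x_j}$ in total variation. Coupling one step at a time, the ideal mixture is within $m3^m/L$ of $\prob_{f^0}^m$. The same coupling gives $\TV(\prob^m_{\tilde f^l},\prob^m_{f^l})\leq m\delta$ for each $l$.
\end{proof}

When U(a) fails, a constant design is enough.

\begin{lem}
\label{lem:noncompact}
If $\FF$ is convex and $N(\gamma)=\infty$ for some $\gamma>0$, then $\FF$ is $c$-deceptive for some $c>0$.
\end{lem}

\begin{proof}
Consider a finite list $p_1,\ldots,p_M$ from $\{f_x:f\in\FF\}$, with mean $\bar p$. Any average of the $p_j$ is the value at $x$ of a member of $\FF$. Call $\int(p_j-B\bar p)_+\,d\mu$ the $B$-excess of $p_j$. Let $\omega(B)$ be the supremum of the mean $B$-excess, over all $x$ and all lists. The function $\omega$ is non-increasing, and we distinguish two cases.

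\emph{Case 1: $\omega(B)>2c$ for all $B$ and some $c>0$.} Take a large integer $B$ and a list whose mean $B$-excess is above $2c$. Draw $I_1,\ldots,I_B$ independently and uniformly from $\{1,\ldots,M\}$, and put $q=B^{-1}\sum_bp_{I_b}$. Since $(\sum_bu_b-v)_+\geq\sum_b(u_b-v)_+$ for non-negative numbers,
\[
\TV(q,\bar p)=\int(q-\bar p)_+\,d\mu\geq\frac1B\sum_{b=1}^B\int(p_{I_b}-B\bar p)_+\,d\mu .
\]
The right side is an average of $B$ independent variables in $[0,1]$ with mean above $2c$. It exceeds $c$ except with probability $1/(4Bc^2)$. Let $\nu$ be the law of $q$ conditional on this event.

To sample from $q$, choose an index $b$ for each observation and then draw from $p_{I_b}$. The $m$ indices are distinct except with probability $m^2/B$. In that case the sample, averaged over the $I_b$, is iid from $\bar p$. Taking $f^0_x=\bar p$, we get $\TV(\prob^m_{f^0},\prob^m_\nu)\leq m^2/B+1/(4Bc^2)$, which is arbitrarily small.

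\emph{Case 2: $\omega(B)\to0$.} Given $m$ and $\eta$, put $\tau=\eta/(2m)$ and choose $B$ with $\omega(B)\leq\tau/2$. Fix a large $J$, and then a much longer $\gamma$-separated list at some $x$. At least half of its members have $B$-excess at most $\tau$. For these, put $u_j=\min(p_j/\bar p,B)$, regarded as elements of $L^2(\bar p\,d\mu)$. Their inner products lie in $[0,B]$.

By Ramsey's theorem, we can select $u_1,\ldots,u_J$ such that all $\langle u_j,u_l\rangle$ with $j\neq l$ are within $1/J$ of one number $t\in[0,B]$. If $\bar u$ is the mean of these $J$ functions, then $\langle u_j,\bar u\rangle$ and $\langle\bar u,\bar u\rangle$ are within $(B+1)/J$ of $t$. Hence
\[
\Bigl\|\frac1J\sum_ju_j^{\otimes m}-\bar u^{\otimes m}\Bigr\|_2^2
=\frac1{J^2}\sum_{j,l}\langle u_j,u_l\rangle^m-\frac2J\sum_j\langle u_j,\bar u\rangle^m+\langle\bar u,\bar u\rangle^m
\]
is $O(1/J)$, with a constant depending only on $m$ and $B$. The $L^1$ norm is no larger than the $L^2$ norm. Undoing the truncation changes each of the two terms inside the norm by at most $m\tau$ in $L^1$.

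So, with $f^0_x=J^{-1}\sum_{j\leq J}p_j$, the uniform mixture of the $p_j^{\otimes m}$ is within $\eta/2+O(J^{-1/2})$ of $\prob_{f^0}^m$ in total variation. At most one $p_j$ is at distance less than $\gamma/2$ from $f^0_x$. Deleting it from the mixture costs at most $1/J$. Thus $\FF$ is $(\gamma/2)$-deceptive.
\end{proof}

Finally, a deterministic design can be embedded in a stationary chain.

\begin{lem}
\label{lem:stationary}
Let $m\geq n$, and take a deterministic design of length $m$ with finite range. There is a Markov experiment with the same range whose data can be generated as follows. Draw an integer $s\geq0$ from a law not depending on $f$, with $s\leq m-n$ having probability at least $1-n/m$. On that event, independently draw $Y_{1:m}\sim\prob^m_f$. The data are then a fixed function of $(s,Y_{1:m})$, and the visited covariates are $X_{s+1},\ldots,X_{s+n}$.
\end{lem}

\begin{proof}
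The states are strings $y_{1:s}$ of length $0\leq s\leq m$. Put $\chi(y_{1:s})=\chi_{s+1}(y_{1:s})$, with $\chi_{m+1}$ equal to the constant $\chi_1$. If $s<m-1$, the chain appends the new response. If $s=m-1$, it either appends the response or returns to the empty string, each with probability $1/2$. If $s=m$, it returns to the empty string.

The length is itself an irreducible, aperiodic finite chain that does not depend on $f$. So at some fixed time the state is the empty string with probability bounded below, from every starting point. This is Doeblin's condition, and it gives uniform ergodicity. Under the stationary law, the length $s$ has weights proportional to $1,\ldots,1,1/2$, and the string given its length has law $\prob_f^s$. The event $s>m-n$ has probability $(n-1/2)/(m+1/2)\leq n/m$. Outside it, the $n$ observations continue the same run of the design.
\end{proof}

We will use Le Cam's two-hypothesis bound in the following form. Suppose every $f$ in the support of $\nu$ is at distance at least $c$ from $f^0$ at every visited covariate. For any estimator $g$, the triangle inequality gives $H_n(g,f^0)^2+\min_fH_n(g,f)^2\geq c^2/2$. If the laws of the data under $f^0$ and $\nu$ are within $\tau$ in total variation, then integration against their minimum yields
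\begin{equation}
\label{eq:lecam}
\frac12\E_{f^0}\{H_n(g,f^0)^2\}+\frac12\int\E_f\{H_n(g,f)^2\}\,\nu(df)\geq\frac{c^2(1-\tau)}4 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume (i). Then U(a) holds. Let $\Ecal$ be the cover in Lemma~\ref{lem:cover}. Each $\sum_i\xi_ie_i(A_i)$ is a martingale with increments bounded by one. By the Azuma--Hoeffding bound for the maximum of finitely many such sums, the expectation in U(b) is at most $4\gamma+\{2\log(2|\Ecal|)/n\}^{1/2}$. For fixed $\gamma$ we have $\log|\Ecal|=O(\log n)$. Letting $n\to\infty$ and then $\gamma\to0$ gives (ii). The same limits give (iii) from Proposition~\ref{prop:pred} and (iv) from Theorem~\ref{thm:post}. By \eqref{eq:order}, (iii) implies (v).

Now assume that $D(\gamma)=\infty$ for some $\gamma$; necessarily $\gamma\leq\sqrt2$. We show that (ii) fails and that $\FF$ is deceptive. If U(a) fails, this is Lemma~\ref{lem:noncompact}. So suppose U(a) holds, put $c=\gamma^2/128$, and take a ladder from Lemma~\ref{lem:ladder} with $\delta\leq c$. Let $f^0=(f^1+f^L)/2$ and $B_j=\{y:f^1_{x_j}(y)>f^L_{x_j}(y)\}$. Since $\TV(f^1_{x_j},f^L_{x_j})\geq\gamma^2/32=4c$,
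\begin{equation}
\label{eq:gap}
f^l_{x_j}(B_j)-f^0_{x_j}(B_j)\ \begin{cases}\geq c,&l\leq j,\\ \leq-c,&l>j.\end{cases}
\end{equation}

To refute U(b), take $L=2^n$ and independent fair signs $\xi_i$, and bisect $\{1,\ldots,L\}$. If the current interval of indices has its lower half ending at $j$, set $(X_i,A_i)=(x_j,B_j)$. Keep the lower half if $\xi_i=1$, and the upper half otherwise. By \eqref{eq:gap}, the index $l$ that remains at the end satisfies
\[
\sum_i\xi_if^l_{X_i}(A_i)\geq nc+\sum_i\xi_if^0_{X_i}(A_i).
\]
The last sum has mean zero, so U(b) fails. Convexity has not been used to prove that (i) and (ii) are equivalent.

By convexity, $f^0\in\FF$, and \eqref{eq:gap} gives $H(f^0_{x_j},f^l_{x_j})\geq c$ for all $j$ and $l$. Given $m$ and $\eta$, choose $\delta$ small and $L$ large enough that the bound in Lemma~\ref{lem:matching} is at most $\eta$. This shows that $\FF$ is $c$-deceptive.

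It remains to see that a $c$-deceptive model violates (iv) and (v). Take $m=n$, $\ftrue=f^0$, and the prior that gives probability $1/2$ to $f^0$ and $1/2$ to $\nu$. It is $\delta_n$-thick for $\delta_n^2=n^{-1}\log2$. If $p_0$ and $p_\nu$ are the densities of $\prob_{f^0}^n$ and $\prob_\nu^n$, then
\[
\E_\ftrue\int H_n(\ftrue,f)^2\,\Pi_n(df)\geq c^2\int\frac{p_0p_\nu}{p_0+p_\nu}\geq\frac{c^2}2\int\min(p_0,p_\nu)\geq\frac{c^2(1-\eta)}2 .
\]
So (iv) fails. Next take $m\geq n$ and apply Lemma~\ref{lem:stationary}. In the resulting Markov experiment, the laws of the data under $f^0$ and $\nu$ are within $\eta+n/m$. Using \eqref{eq:lecam}, and letting $m\to\infty$ and $\eta\to0$, we get $\rmk(\FF)\geq c^2/4$ for every $n$. \qed

\section{Extension to minimax rates}
\label{S:rates}

\subsection{Models with a forecast}

Let $\YY$ be finite, and let $\FF$ be any model, convex or not. Suppose each covariate is accompanied by a forecast $q$, a probability vector on $\YY$. Let $\FF^+$ consist of the kernels $(x,q)\mapsto f_x$, $f\in\FF$, and the one extra kernel $(x,q)\mapsto q$, which says that the forecast is correct. For binary responses, $\FF^+$ is a submodel of the partially linear model $\theta(x)+\beta z$ with $\beta\in\{0,1\}$: take $z=q(1)-\theta_0(x)$ for a fixed member $\theta_0$. The next theorem says that this one hypothesis removes the whole advantage of hindsight.

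\begin{thm}
\label{thm:forecast}
Let $\YY$ have $k<\infty$ points. For every model $\FF$ and $n\geq2$,
\begin{equation}
\label{eq:forecast}
\tfrac14\,\rp(\FF)\leq\re(\FF^+)\leq48\,\rp(\FF)+12/n .
\end{equation}
Moreover, if $\eps_n^2=\sup_{\gamma>0}\min\{\gamma^2,D(\gamma)/n\}$, then
\begin{equation}
\label{eq:dimension}
\eps_n^2/(\log n)^2\lesssim\re(\FF^+)+1/n\lesssim\eps_n^2\log n+1/n ,
\end{equation}
with constants depending only on $k$.
\end{thm}

\begin{proof}
For the upper bound in \eqref{eq:forecast}, apply Proposition~\ref{prop:pred} to two predictors: the forecast, and a nearly minimax predictor for $\FF$.

For the lower bound, note that the predictors form a product of simplices, which is compact and convex. The risk at a given pair (design, $f$) is convex and continuous on this set, being a uniformly convergent sum over countably many histories. By the minimax theorem \citep{sion1958}, $\rp(\FF)$ is the supremum of the Bayes risks of finitely supported priors on such pairs. Fix one of these priors. Let $Q$ be the resulting law of $(X_{1:n},Y_{1:n})$, and let $\hat f_i$ be the conditional law of $Y_i$ given $(X_{1:i},Y_{1:i-1})$ under $Q$.

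Consider two ways of generating data from $\FF^+$, both with forecasts $q_i=\hat f_i$. In the first, draw the design and $f$ from the prior. In the second, draw each $X_i$ from its conditional law under $Q$, and let the extra kernel be the truth. The data have the same law in both cases. If $g$ is an estimator with maximal risk $r$ over $\FF^+$, then
\[
\E\{H_n(\hat f,f)^2\}\leq2\E\{H_n(g,f)^2\}+2\E\{H_n(g,\hat f)^2\}\leq4r .
\]
The left side is at least the Bayes risk of the prior. This proves \eqref{eq:forecast}.

It now suffices to prove \eqref{eq:dimension} with $\rp(\FF)$ in the middle. For the upper bound, take $\gamma=\eps_n+n^{-1/2}$ in Proposition~\ref{prop:pred}. Then $D(\gamma)\leq n\eps_n^2$, and $N(\gamma)\leq(1+2/\gamma)^k$ by a volume comparison.

For the lower bound, fix $\gamma\leq\sqrt2$, and set
\[
t=\lceil4(k+2)\gamma^{-2}\log(n+1)\rceil,\qquad d=\min\{D(\gamma),\lfloor n/t\rfloor\}.
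\]
Suppose $d\geq1$, and draw $f$ uniformly from the leaves of a $\gamma$-tree of depth $d$. The design starts at the root and observes $t$ responses at the current node $x$. It then enters the branch containing the leaf whose density at $x$ is closest to the empirical distribution $\hat p$. After reaching a leaf, it uses an arbitrary covariate. On the correct path, a wrong turn requires $K(\hat p,f_x)\geq\gamma^2/4$. By the method of types \citep[Theorem~11.2.1]{ct2006}, this has probability at most $(t+1)^ke^{-t\gamma^2/4}\leq(n+1)^{-2}$. So the design reaches the true leaf with probability at least $3/4$.

Given a predictor $g$, mix each $g_i$ with the uniform distribution, with weight $1/n$, to get $g_i'$. Responses generated by $g'$ would lead to the true leaf with probability $2^{-d}$. The chain rule and data processing give
\[
\sum_i\E K(f_{X_i},g_i')\geq\frac34\log\frac{3/4}{2^{-d}}+\frac14\log\frac{1/4}{1-2^{-d}}\geq\frac d8 .
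\]
Now use $K(p,q)\leq(2+\log\|p/q\|_\infty)H(p,q)^2$ \citep[Lemma~7.23]{massart2007}, and $H(p,g_i')^2\leq H(p,g_i)^2+2/n$, which follows from convexity. We obtain
\[
n\,\rp(\FF)+2\geq\frac{d}{8\{2+\log(nk)\}},
\]
which also holds when $d=0$. Since $d\geq\min\{D(\gamma),n/t\}-1$ and $t\lesssim\gamma^{-2}\log n$, the claim follows on taking the supremum over $\gamma$.
\end{proof}

For example, if $D(\gamma)\asymp\gamma^{-p}$, the minimax risk for estimation in $\FF^+$ is $n^{-2/(2+p)}$ up to logarithms, however small the fixed-design entropy may be. Theorem~\ref{thm:post} shows that a prior of matching thickness has a posterior that converges at this rate, again up to logarithms.

\subsection{Monotone regression}

In the monotone model we can find the exact order, with no forecast and within stationary chains. Let $\FF_G$ consist of the binary kernels on $\XX=\{1,\ldots,G\}$ for which $f_x(1)$ is non-decreasing. Under any fixed design, the $O(1/\eps)$ entropy bound gives risk $O(n^{-2/3})$, whatever the value of $G$.

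\begin{thm}
\label{thm:monotone}
For all sufficiently large $n$ and all $G\geq n$,
\[
\rmk(\FF_G)\asymp\re(\FF_G)\asymp\rp(\FF_G)\asymp\min\Bigl\{1,\Bigl(\frac{\log G}n\Bigr)^{2/3}\Bigr\},
\]
with universal constants.
\end{thm}

\begin{proof}
Round the angle $\arcsin f_x(1)^{1/2}$ down to a multiple of $\pi/(2B)$. This gives a $\pi/(2B)$-cover with at most $(G+1)^B$ members, much as in \citet{kkm2016}. Take $B=\lceil2(n/\log G)^{1/3}\rceil$. Proposition~\ref{prop:pred} and the trivial bound $H^2\leq2$ give the upper bound.

For the lower bound, keep this $B$ and let $L=\lfloor G/B\rfloor$. For large $n$ we have $B\leq n^{1/3}$ and $L\geq G^{2/3}/2$. Form $B$ consecutive groups of $L-1$ covariates, and give the remaining covariates success probability $3/4$. Put $v_b=1/4+b/(2B)$. In group $b$, the \emph{null} success probability is the constant $(v_{b-1}+v_b)/2$. \emph{Alternative $l$}, for $1\leq l\leq L$, equals $v_b$ at the $j$th point if $l\leq j$, and $v_{b-1}$ otherwise. Every combination of choices is monotone. Each alternative is at Hellinger distance at least $1/(4B)$ from the null throughout its group.

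The design has length $m=2n$ and visits the groups in rotation. Within each group it follows the rule in the proof of Lemma~\ref{lem:matching}, using only that group's responses. A group receives at most $3n/B$ visits. All probabilities lie in $[1/4,3/4]$, and those of one group differ by at most $1/(2B)$. So the $\chi^2$ divergence between any two of the corresponding Bernoulli laws is at most $\kappa=4/(3B^2)$.

Fix a group, and work under the uniform mixture of its alternatives. Bayes' formula gives $\E\{\pi_{i+1}(l)^2\mid\text{past}\}\leq(1+\kappa)\pi_i(l)^2$, and hence $\E\sum_l\pi_i(l)^2\leq(1+\kappa)^i/L$. By \eqref{eq:median}, the Kullback--Leibler divergence between the next predictive law and the null is at most $\kappa(w-1/2)^2\leq\kappa\sum_l\pi_i(l)^2$. Summing over the visits, the divergence between the mixture and the null is at most
\[
\frac{\exp(4n/B^3)}L\leq\frac{G^{1/2}}L\leq2G^{-1/6}.
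\]
By Pinsker's inequality, their total variation distance is at most $1/2$ for large $n$.

Let the prior choose, independently for each group, the null or a uniform alternative with probability $1/2$ each. Embed the design by Lemma~\ref{lem:stationary}. On the event $s\leq n$, which has probability at least $1/2$, reveal $s$ and all of $Y_{1:m}$ to the estimator. At least $\lfloor n/B\rfloor$ of the $n$ terms in the loss belong to each group. Condition on $s$ and on the other groups, which are independent of the given one, and apply \eqref{eq:lecam} to these terms. Their average has Bayes risk at least $1/(128B^2)$. Summing over groups gives $\rmk(\FF_G)\geq1/(512B^2)$, and \eqref{eq:order} completes the proof.
\end{proof}

\section{Extension to non-convex models, and the role of hindsight}
\label{S:nonconvex}

A Gaussian regression model is not convex in our sense, even if its class of regression functions is. A quantitative form of the necessity result still holds.

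\begin{prop}
\label{prop:gauss}
Let $\Theta$ be a convex class of functions from $\XX$ to $[0,1]$, and let $\FF$ consist of the kernels $\nm(\theta(x),1)$, $\theta\in\Theta$. If Condition~U fails, then $\rmk(\FF)\geq cn^{-1/2}$ for some $c>0$ and all $n$.
\end{prop}

\begin{proof}
For means $u,v\in[0,1]$, the Hellinger distance is an increasing function of $|u-v|$, and lies between $|u-v|/3$ and $|u-v|/2$. Thus U(a) holds, and $D(\gamma)=\infty$ for some $\gamma$. Take a ladder $\theta^1,\ldots,\theta^L$ from Lemma~\ref{lem:ladder}, with $\delta\leq\gamma/24$. Put $\theta^0=(\theta^1+\theta^L)/2$, and replace each $\theta^l$ by $\theta^0+n^{-1/4}(\theta^l-\theta^0)\in\Theta$. The result is again a $\delta$-ladder. At each $x_j$, its members are at Hellinger distance at least $n^{-1/4}\gamma/24$ from $\nm(\theta^0,1)$.

Apply Lemma~\ref{lem:matching} with $m=2n$, taking $\delta$ small and $L$ large enough that its bound is at most $1/8$. The kernel $f^0$ of that lemma has the form $\frac12\nm(\theta^0-a,1)+\frac12\nm(\theta^0+a,1)$, with $|a|\leq n^{-1/4}/2$. Its $\chi^2$ divergence from $\nm(\theta^0,1)$ is $\cosh(a^2)-1\leq1/(16n)$. By the chain rule and Pinsker's inequality, the two laws of $Y_{1:m}$ are within $1/4$ in total variation. Now use Lemma~\ref{lem:stationary}, and \eqref{eq:lecam} with $\tau=1/8+1/4+1/2$.
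\end{proof}

Thus monotone regression loses its $n^{-2/3}$ rate with Gaussian errors as well. The last two examples show that hindsight can help. By the first, convexity cannot be dropped from Theorem~\ref{thm:main}. By the second, the forecast cannot be dropped from Theorem~\ref{thm:forecast}, even for convex models.

\begin{prop}
\label{prop:examples}
Let the responses be binary.
\begin{itemize}
\item[\rm(a)] The model $f_x(1)=1/4+1\{x\geq t\}/2$, with $x,t\in[0,1]$, violates Condition~U but has $\re\leq2n^{-1/2}$.
\item[\rm(b)] Let $\XX$ consist of the dyadic subintervals of $[0,1)$ of length at least $2^{-d}$, $d\geq1$, and let $f_x(1)=\rho(x)$, with $\rho$ an arbitrary probability measure. This model is convex. It has $\rp\geq1/2$ for $n\leq d$, but $\re\lesssim\{n^{-1}\log(2nd)\}^{1/4}$ for all $n$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Bisection gives $D(1/2)=\infty$. Choose $g$ in the model to minimize $|\sum_i\{Y_i-g_{X_i}(1)\}|$. Any two members are ordered pointwise, so
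\[
\sum_i|g_{X_i}(1)-f_{X_i}(1)|=\Bigl|\sum_i\{g_{X_i}(1)-f_{X_i}(1)\}\Bigr|\leq2\Bigl|\sum_i\{Y_i-f_{X_i}(1)\}\Bigr| .
\]
The right side has mean at most $n^{1/2}$. Now use $H^2\leq2\TV$.

(b) Let $\rho$ be a point mass at a uniform point, and query the left half of the interval known to contain it. For $n\leq d$ the responses are fair coin flips, while each $f_{X_i}$ is degenerate. So every predictor has Bayes risk at least $2-\sqrt2>1/2$.

For estimation, let $\hat\rho$ minimize
\[
M(\rho')=\max_{I\in\XX}\Bigl|\sum_i\{Y_i-\rho'(X_i)\}1\{X_i\subseteq I\}\Bigr| .
\]
A non-empty sum is determined by the length of $I$ and the first time at which $X_i\subseteq I$. At the true $\rho$, it is therefore one of $n(d+1)$ martingales with increments bounded by one. Hence $\E M(\rho)\leq[2n\log\{2n(d+1)\}]^{1/2}$. The signed measure $\Delta=\hat\rho-\rho$ satisfies $|\sum_i\Delta(X_i)1\{X_i\subseteq I\}|\leq2M(\rho)$ for every $I$.

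Fix $\eps>0$. Give $[0,1)$ the sign $\sigma=1$. Each other interval $I$ inherits the sign of its parent, unless that would make $\sigma(I)\Delta(I)<-\eps$. In that case reverse the sign and call $I$ a switch. Then $\sigma\Delta\geq|\Delta|-2\eps$ on $\XX$. Remove from a switch $I$ the maximal switches strictly inside it, all of which have the opposite sign. What remains has $\sigma(I)\Delta$-measure greater than $\eps$. These remainders are disjoint, so there are at most $2/\eps$ switches. Since $\sigma(x)=1+\sum_I2\sigma(I)1\{x\subseteq I\}$, with the sum over switches,
\[
\sum_i|\Delta(X_i)|\leq2n\eps+\sum_i\sigma(X_i)\Delta(X_i)\leq2n\eps+2(1+4/\eps)M(\rho).
\]
Take expectations, choose $\eps=\{n^{-1}\log(2nd)\}^{1/4}$, and use $H^2\leq2\TV\leq2$.
\end{proof}

\section{Discussion}
\label{S:discuss}

A thick prior always gives convergent predictive densities. In a convex model, it always gives a convergent posterior if and only if Condition~U holds, and when that condition fails no other method of estimation succeeds. So the uniform martingale law met by \citet{mh2012} is a feature of the problem itself. The lower bounds also give predictive densities a second role. Under a suitable design, the predictive densities of one prior track a member of the model, and that member then cannot be told apart from a draw from the prior.

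Our statements are uniform over designs. The chains in the lower bounds depend on $n$, and their mixing times grow with it. This is consistent with the uniform laws that hold along any single ergodic process \citep{an2010}, which come with no rate.

Three questions are not settled here. We have no characterization of the non-convex models that can be estimated; Proposition~\ref{prop:examples}(a) shows that they form a strictly larger class than those satisfying Condition~U. For convex models, $D(\gamma)$ decides whether estimation is possible, but Proposition~\ref{prop:examples}(b) shows that estimation can need exponentially fewer observations than prediction, so a general rate theory without a forecast requires some other quantity. And for Gaussian errors of known variance, we do not know when the lower bound in Proposition~\ref{prop:gauss} is attained.

\end{document}
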